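# Local minima of mixed H₂/H∞ synthesis at high controller order

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether raising the controller order removes the bad local solutions of the exact mixed H₂/H∞ program. In general it does not. We construct a plant with four states, three controls and two measurements that has a minimal local minimizer at every controller order, each costing more than a feasible first-order controller by any prescribed factor. For plants with one sensor or one actuator we prove a performance guarantee for minimal critical points, with a factor depending only on closed-loop poles. For such plants, if the problem is strictly feasible and the poles are confined to a compact subset of the open left half-plane, minimal local minimizers approach the global optimum as their order grows. This conclusion fails with two sensors and two actuators.**

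***Index Terms*— Mixed H₂/H∞ synthesis, nonsmooth optimization, spurious local minima, over-parameterization.**

## I. Introduction

In mixed H₂/H∞ synthesis one minimizes the H₂ norm of one closed-loop channel under a bound on the H∞ norm of another. Apkarian, Noll and Rondepierre [1], [2] attack this program directly in the controller matrices; see also [3]. They avoid the conservatism of convex relaxations, but obtain only a critical point. It is natural to hope that enough controller states will make every local solution nearly optimal.

Results on neighboring problems support this hope. For the auxiliary cost of [4], [5] with state feedback, every stationary point is globally optimal [6]. Nondegenerate stationary points of full-order H∞ synthesis are globally optimal [7], and full-order LQG synthesis has no spurious local minima [8]. These results concern problems that have a finite convex reformulation. The exact mixed problem differs, because its optimal controller is typically irrational [9], [10]. We know of no earlier result on the quality of its local solutions at high order.

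The experiments in [1, Table IV] are inconclusive. At γ = 0.8, the example with four inputs and four outputs ends with H₂ norm 0.819 at order 0 and 0.845 at order 41. The two examples with a single measurement improve with the order. Although these runs need not have converged, the number of sensors and actuators does turn out to matter.

- **One sensor or one actuator.** Let $\hat K$ be a minimal critical point and $K_0$ a stabilizing controller of no larger order. Their closed-loop poles define a number $\kappa\ge1$, finite when the poles of $\hat K$ approximate those of $K_0$ well enough. If $K_0$ meets the H∞ bound with margin $\kappa$, then $\hat K$ is feasible and its H₂ norm is at most $\kappa$ times that of $K_0$ (Theorem 1). No regular feedthrough terms are required. Near-optimality at high order follows under strict feasibility and a damping condition.
- **Several sensors and actuators.** One fixed plant has arbitrarily bad minimal local minimizers at all orders (Theorem 2). Its cost is strongly convex in the controller's transfer matrix, and the minimizers form isolated compact sets. Their H∞ constraint is active at every frequency. For any finite range of orders, bad minimizers with finitely many peaks occur on an open set of six-state plants with $D_{y2}=0$ (Corollary 3).

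Some ingredients are classical. Linear combinations of numerator-denominator pairs appear in [11], and optimization with fixed Youla poles in [12]. Our damping condition is Szász's completeness condition [13]. Section IV-C uses the notion of pseudocontinuation [14], with an irrationality argument in the spirit of [9].

Section II fixes notation. Section III treats one sensor or one actuator, and Section IV constructs the counterexamples. Section V discusses practical consequences.

## II. Problem setting

The plant is
$$
\begin{aligned}
\dot x&=Ax+B_\infty w_\infty+B_2w_2+Bu, & z_\infty&=C_\infty x+D_\infty w_\infty+D_{\infty u}u,\\
y&=Cx+D_{y\infty}w_\infty+D_{y2}w_2, & z_2&=C_2x+D_{2u}u,
\end{aligned}\tag{1}
$$
with $n_x$ states, $n_u$ controls and $n_y$ measurements. A controller $K=(A_K,B_K,C_K,D_K)$ has order $n_K$ and satisfies $D_{2u}D_KD_{y2}=0$, so that the H₂ channel is strictly proper. It is *minimal* if this realization is controllable and observable. Over stabilizing controllers of order $n_K$ we consider
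$$
\text{minimize } f(K)=\|T_2(K)\|_2^2\quad\text{subject to}\quad g(K)=\|T_\infty(K)\|_\infty^2\le\gamma^2. \tag{2}
$$
Let $f^*$ be the infimum over all orders. The problem is *strictly feasible* if $g(K)<\gamma^2$ for a stabilizing controller of some order.

The progress function of [1], with $\mu>0$, is
$$
F(K;\hat K)=\max\{f(K)-f(\hat K)-\mu[g(\hat K)-\gamma^2]_+,\ g(K)-\gamma^2-[g(\hat K)-\gamma^2]_+\}.
$$
A stabilizing $\hat K$ is *critical* if $0\in\partial_1F(\hat K;\hat K)$. By Clarke regularity, this means that all directional derivatives of $F(\cdot;\hat K)$ at $\hat K$ are nonnegative. Critical points include local minimizers, Fritz John points, and the infeasible points at which phase I of [1] stalls.

Finally, define the *damping sum*
$$
D(K)=\sum_\lambda \frac{4|\operatorname{Re}\lambda|}{|1-\lambda|^2},
$$
taken over the closed-loop eigenvalues with multiplicity. Each term lies in $(0,1]$. If the eigenvalues stay in a compact subset of the open left half-plane, then $D(K)$ grows linearly with $n_K$.

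## III. One sensor or one actuator

We assume $n_y=1$. The case $n_u=1$ follows by transposition.

### A. Mixing two controllers

Write $C(sI-A)^{-1}B=b/a$, where $a$ is monic and has no factor in common with all entries of the polynomial row $b$. Represent a controller by the pair $(k,d)$, where $d=\det(sI-A_K)$ and $k/d$ is its transfer function. Put
$$\chi=ad-bk .$$
The closed-loop eigenvalues are the roots of $\chi$, together with the roots of $\det(sI-A)/a$. The latter do not depend on the controller.

*Lemma 1:* Let $K_0,K_1$ be stabilizing, with orders $n_i$, pairs $(k_i,d_i)$ and polynomials $\chi_i$. Let $p_0,p_1$ be real polynomials with $\deg p_i\le n-n_i$. Suppose that $\chi=p_0\chi_0+p_1\chi_1$ is Hurwitz of degree $n+\deg a$. Then $p_0(k_0,d_0)+p_1(k_1,d_1)$ defines a stabilizing controller $K$ of order $n$, and in both channels
$$
T(K)=\frac{p_0\chi_0}{\chi}\,T(K_0)+\frac{p_1\chi_1}{\chi}\,T(K_1). \tag{3}
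$$

*Proof:* The new pair satisfies $ad-bk=\chi$. Since $b/a$ is strictly proper, $\deg d=n$. Normalize $d$ to be monic and use the controller canonical form. This controller is stabilizing. Its feedthrough is a linear combination of those of $K_0$ and $K_1$, hence admissible.

Each channel has the form $T=P_{zw}+P_{zu}(ak/\chi)P_{yw}$. Thus $\chi T$ is linear in $(k,d)$ over scalar polynomials, which gives (3). ■

### B. Comparing two sets of poles

For monic Hurwitz polynomials $\chi,\chi_0$ of degrees $\nu\ge\nu_0$, define
$$
\eta(\chi,\chi_0)=\min_{\deg p\le\nu-\nu_0}\ \Big\|1-\frac{p\chi_0}{\chi}\Big\|_\infty .
$$
Complex coefficients are allowed. If $\chi$ and $\chi_0$ are real, taking real parts of the coefficients of $p$ does not increase the norm.

*Lemma 2:* Let $\zeta_1,\dots,\zeta_{\nu_0}$ be the roots of $\chi_0$, and let $I_1,\dots,I_{\nu_0}$ be disjoint groups of roots of $\chi$, counted with multiplicity. Then
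$$
\eta(\chi,\chi_0)\le\prod_{i}(1+\eta_i)-1,\qquad 
\eta_i=\prod_{\lambda\in I_i}\Big|\frac{\zeta_i-\lambda}{\zeta_i+\bar\lambda}\Big|. \tag{4}
$$
In particular $\eta(\chi,\chi_0)\le Ce^{-cD}$, where $D$ is the damping sum of the roots of $\chi$ and $C,c>0$ depend only on $\chi_0$.

*Proof:* The function
$$
\psi_i(s)=\prod_{\lambda\in I_i}\frac{s+\bar\lambda}{s-\lambda}\cdot\frac{\zeta_i-\lambda}{\zeta_i+\bar\lambda}
$$
has modulus $\eta_i$ on the imaginary axis. The polynomial $(1-\psi_i)\prod_{\lambda\in I_i}(s-\lambda)$ vanishes at $\zeta_i$. Hence $\prod_i(1-\psi_i)=p\chi_0/\chi$ with $\deg p\le\nu-\nu_0$. Expanding the product gives (4).

For the last claim we may assume $\nu_0\ge1$. We have
$$
1-\Big|\frac{\zeta-\lambda}{\zeta+\bar\lambda}\Big|^2
=\frac{4\operatorname{Re}\zeta\operatorname{Re}\lambda}{|\zeta+\bar\lambda|^2}
\ge\frac{|\operatorname{Re}\zeta|}{2\max(1,|\zeta|^2)}\cdot\frac{4|\operatorname{Re}\lambda|}{|1-\lambda|^2}.
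$$
Each term of $D$ is at most one. The groups can therefore be filled in turn so that each has damping sum at least $D/\nu_0-1$. Every $\eta_i$ is then exponentially small in $D$. ■

### C. Global performance of critical points

*Theorem 1:* Suppose that $\min(n_u,n_y)=1$. Let $\hat K$ be a minimal critical point of (2), and let $K_0$ be stabilizing and of no larger order. Let $\chi,\chi_0$ be their closed-loop polynomials. Assume $\eta=\eta(\chi,\chi_0)<1$ and put $\kappa=(1+\eta)/(1-\eta)$. If $\kappa\|T_\infty(K_0)\|_\infty<\gamma$, then $\hat K$ is feasible and
$$
\|T_2(\hat K)\|_2\le\kappa\,\|T_2(K_0)\|_2 .
$$
For $n_y=1$, minimality may be weakened to controllability of $(A_K,B_K)$.

*Proof:* Choose a real $\varphi=p\chi_0/\chi$ with $\|1-\varphi\|_\infty=\eta$. Let $(k,d)$ be the pair of $\hat K$, and consider $(k,d)+tp\,(k_0,d_0)$ for small $t$. By controllability, $\hat K$ is similar to the controller canonical form of $(k,d)$. These pairs therefore define a smooth curve $K_t$ of controllers of order $n_K$ that starts at $\hat K$.

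Write $\hat T=T(\hat K)$, and write $T^0$ for the closed loop of the competitor. Lemma 1 gives
$$
T(K_t)=\hat T+\frac{t\varphi}{1+t\varphi}(T^0-\hat T)
=(1-t)\hat T+t\big[\varphi T^0+(1-\varphi)\hat T\big]+O(t^2).
$$
In each channel, with its own norm, it follows that for $t>0$
$$
\|T(K_t)\|\le\|\hat T\|-t(1-\eta)\big(\|\hat T\|-\kappa\|T^0\|\big)+O(t^2). \tag{5}
$$

If $g(\hat K)\ge\gamma^2$, then (5) shows that $g$ has a negative derivative along the curve. At an infeasible point only the second entry of $F$ is active, so this would contradict criticality. Hence $\hat K$ is feasible.

The second entry of $F$ is now either inactive or has a negative derivative. By criticality, $f$ cannot have a negative derivative. The H₂ case of (5) gives the claim. ■

*Corollary 1:* Suppose that $\min(n_u,n_y)=1$ and that the problem is strictly feasible. Let $\hat K_j$ be minimal critical points with $D(\hat K_j)\to\infty$. Then $\hat K_j$ is feasible for large $j$, and $f(\hat K_j)\to f^*$.

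*Proof:* For each strictly feasible $K_0$, Lemma 2 and Theorem 1 give eventual feasibility and $\limsup f(\hat K_j)\le f(K_0)$. Lemma 1 with $p_0=(1-t)\chi_1$ and $p_1=t\chi_0$ realizes convex combinations of closed loops. Hence strictly feasible controllers come arbitrarily close to $f^*$. ■

The damping condition can also be imposed as a design constraint.

*Corollary 2:* Suppose that $\min(n_u,n_y)=1$ and that (2) is strictly feasible. Add to (2) the constraint that the closed-loop eigenvalues lie in a fixed compact subset $\mathcal D$ of the open left half-plane. Along any sequence of minimal local minimizers of this program with $n_K\to\infty$, the cost tends to $f^*$.

*Proof:* We use a path that does not move the poles. Fix a strictly feasible $K_0$, with no restriction on its poles. Pole placement provides a strictly proper stabilizing $K_1$ with $\chi_1$ coprime to $\chi_0$. Put $\nu_i=\deg\chi_i$.

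Let $\chi$, of large degree $\nu$, belong to a local minimizer $\hat K$. Factor $\chi=\chi'\chi''$ over $\mathbb C$ into monic factors with $\deg\chi'=\nu_0+\nu_1$. Solve $\chi'=u\chi_0+v\chi_1$ with $\deg v<\nu_0$. Since $\mathcal D$ is compact, $\theta=v\chi_1/\chi'$ is bounded in H∞ independently of $\hat K$. Let $p$ attain $\eta(\chi'',\chi_0)$ and set
$$\psi=\theta\,(1-p\chi_0/\chi'').$$
Then $\|\psi\|_\infty\to0$ as $\nu\to\infty$, by Lemma 2. Also $\psi\chi=p_1\chi_1$ and $(1-\psi)\chi=p_0\chi_0$ for polynomials with $\deg p_i\le\nu-\nu_i$. Taking real parts of coefficients preserves these properties.

Lemma 1 gives a controller $K'$ of order $n_K$ with the same polynomial $\chi$ and with $T(K')=(1-\psi)T(K_0)+\psi T(K_1)$. It is feasible for large $\nu$. On the segment joining the pairs of $\hat K$ and $K'$, the poles are fixed and the closed loop is affine. Local minimality and convexity give $f(\hat K)\le f(K')$, and $f(K')\to f(K_0)$. Conclude as in Corollary 1. ■

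## IV. Spurious local minima at every order

The controllers constructed below spend all their states on one block, where they gain almost nothing. A second block would gain a great deal from a single state. The active H∞ constraint prevents any small perturbation from sharing the states profitably.

### A. Two plants

Fix $\Theta>1$, put $\delta=1/(64\Theta)$, and let
$$
G(s)=\frac\delta4-\frac{\delta}{4(s+\delta)} .
$$
We take $\gamma=1$ and the stable plant
$$
v=\frac{\sqrt2}{s+1}\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix}w_2,\qquad y=w_\infty+v,\qquad z_\infty=u,\qquad z_2=W(u-Hv), \tag{6}
$$
with $m$ controls and one of two sets of data:

- **Plant A:** $m=3$, $\ \varepsilon=\delta/10$, $\ W=\operatorname{diag}(\sqrt2,1,1)$, $\ H=\begin{bmatrix}\frac1{s+1}&0\\3&0\\0&1+G\end{bmatrix}$.
- **Plant B:** $m=2$, $\ \varepsilon=0$, $\ W=I$, $\ H=\begin{bmatrix}0&0\\0&1+G\end{bmatrix}$.

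Both have the form (1) with $D_{y2}=0$, as in the benchmark tests of [1]. They have realizations with four and two states respectively.

From now on $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and real inner product of $L^2(d\sigma)$, where $d\sigma=d\omega/(\pi(1+\omega^2))$. Integrals are taken against $d\sigma$, so $\int h=h(1)$ for stable proper $h$. A controller stabilizes (6) exactly when $A_K$ is Hurwitz, and
$$
g(K)=\|K\|_\infty^2,\qquad f(K)=\|W(K-H)\operatorname{diag}(\varepsilon,1)\|^2 .
$$
For Plant A, the cost is thus strongly convex in the transfer matrix of $K$, in the norm $\|\cdot\|$.

Let $K_0$ be the first-order controller whose only nonzero entry is
$$(K_0)_{m2}=(1-\delta)\Big(1-\frac{\delta}{4(s+\delta)}\Big).$$
Then $\|K_0\|_\infty=1-\delta$. Using $\|\delta/(s+\delta)\|^2=\delta/(1+\delta)$ for the second estimate, we obtain
$$
f(K_0)\le10\varepsilon^2+\Big(\frac{5\delta}4\Big)^2<2\delta^2,\qquad 
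\|G\|^2=\frac{\delta(1-\delta+\delta^2)}{16(1+\delta)}\ge\frac\delta{32}>\Theta f(K_0). \tag{7}
$$

Put $\ell(\omega)=2\operatorname{Re}G(j\omega)-G(1)$. Since $G(1)=\delta^2/(4+4\delta)$,
$$
\ell>-\tfrac12,\qquad \textstyle\int\ell=G(1)>0,\qquad \ell(\infty)>0. \tag{8}
$$

*Lemma 3:* For every stable proper real-rational scalar function $r$,
$$
\|r-1-G\|^2-\|G\|^2=\int(1+\ell)\,|1-r|^2+\int\ell\,(1-|r|^2).
$$

*Proof:* With $h=1-r$, the left side is $\|h\|^2+2\langle h,G\rangle$. From $\int hG=h(1)G(1)$ we get $\langle h,G\rangle=\int\ell\operatorname{Re}h$. Now use $2\operatorname{Re}h=|h|^2+1-|r|^2$. ■

### B. A local inequality

Partition the controller as
$$
K=\begin{bmatrix}q&r'\\ q'&r\end{bmatrix},
$$
where $q,r'$ have $m-1$ rows and $q',r$ are scalar. Then
$$
f(K)=\varepsilon^2\big(J(q)+\|q'\|^2\big)+\|W'r'\|^2+\|r-1-G\|^2 .
$$
Here $W'\succeq I$ is the leading block of $W$. For Plant B we set $J=0$, and for Plant A
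$$
J(q)=2\Big\|q_1-\frac1{s+1}\Big\|^2+\|q_2-3\|^2 .
$$
A stable column $\hat q$ is *inner* if $|\hat q(j\omega)|=1$ for all $\omega$.

*Proposition 1:* Let $\hat q$ be inner of McMillan degree $N\ge1$, and let $\hat K$ be a minimal realization of $\operatorname{diag}(\hat q,1)$. Every feasible $K$ of order $N$ sufficiently close to $\hat K$ satisfies
$$
f(K)-f(\hat K)\ge\varepsilon^2\big(J(q)-J(\hat q)+\|q'\|^2\big)+\tfrac14\big(\|r'\|^2+\|1-r\|^2\big). \tag{9}
$$

*Proof:* Put $\Delta=I-K^*K\succeq0$ on the imaginary axis, so that $1-|r|^2=|r'|^2+\Delta_{22}$. Lemma 3 and (8) give
$$
\|W'r'\|^2+\|r-1-G\|^2-\|G\|^2\ge\tfrac12\big(\|r'\|^2+\|1-r\|^2\big)+\int\ell\,\Delta_{22}.
$$
It suffices to prove $\int\ell\Delta_{22}\ge-o(1)\|r'\|^2$ as $K\to\hat K$. Constants below may depend on $\hat K$.

Write $B_K=[\,b_1\ b_2\,]$, and let $C'$ consist of the first $m-1$ rows of $C_K$. Since $\hat q$ has degree $N$, the pair $(A_K,b_1)$ is controllable and $(C',A_K)$ is observable, at $\hat K$ and nearby.

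We use the nonstrict bounded real lemma [15]. If $A_K$ is Hurwitz, $(A_K,B_K)$ is controllable and $\|K\|_\infty\le1$, then $\Delta=M^*M$ for some
$$
M=L(sI-A_K)^{-1}[\,b_1\ b_2\,]+[\,m_1\ m_2\,]
$$
with real constant $L,m_1,m_2$.

By controllability, the constant $1$ and the entries of $(sI-A_K)^{-1}b_1$ have a Gram matrix that is uniformly positive definite near $\hat K$. Hence
$$
|L|^2\le C\int\Delta_{11}=o(1),
$$
because $\Delta_{11}\equiv0$ at $\hat K$. Next, $r'$ equals $C'(sI-A_K)^{-1}b_2$ plus a constant, so observability gives $|b_2|\le C\|r'\|$.

Therefore $E=L(sI-A_K)^{-1}b_2$ satisfies $e:=\|E\|_\infty=o(1)\|r'\|$. Since $\Delta_{22}=|m_2+E|^2$ and $\int\ell=G(1)>0$,
$$
\int\ell\,\Delta_{22}\ge G(1)|m_2|^2-2\|\ell\|_\infty|m_2|\,e-\|\ell\|_\infty e^2\ge-Ce^2 .
$$
This is the required bound. ■

The conditioning of $\hat q$ affects the size of the neighborhood, but not the constant in (9). This is why one plant serves for all orders.

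### C. A block that uses every state

*Proposition 2:* For Plant A and every $N\ge1$, the function $J$ attains its minimum over stable real-rational columns $q$ of degree at most $N$ with $\|q\|_\infty\le1$. Moreover:

i. Every minimizer is inner and has degree exactly $N$.

ii. The minimizers form a compact set of transfer functions of degree $N$.

iii. For any choice of minimizers, the damping sums of their poles tend to infinity with $N$.

*Proof:* We use the variable $z=(1-s)/(1+s)$. It preserves degrees, and turns $d\sigma$ into normalized arc length on the unit circle. The target $1/(s+1)$ becomes $h_0=(1+z)/2$. The standard facts on bounded analytic functions used below are in [16].

*Step 1: reduction to one function.* Let $\mathcal S$ be the set of analytic functions on the disc with real Taylor coefficients and modulus at most one. Let $\mathcal S_N$ consist of its rational members of degree at most $N$. Both sets are compact under locally uniform convergence. For $p\in\mathcal S$ define
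$$
O(p)=\exp\Big(\tfrac12\int\log(1-|p|^2)\Big),\qquad \Phi(p)=\|p\|^2-4\langle p,h_0\rangle-6\,O(p).
$$
The number $O(p)$ is the maximum of $o(0)$ over $o\in\mathcal S$ with $|p|^2+|o|^2\le1$. So $O$ is concave and upper semicontinuous, and $\Phi$ attains its minima on $\mathcal S$ and on $\mathcal S_N$.

If $O(p)>0$, the maximizing $o$ is the outer function $o_p$ with $|o_p|^2=1-|p|^2$. In that case $J(p,o_p)=\Phi(p)+11$. If $p$ is rational, spectral factorization shows that the column $(p,o_p)$ has the same degree as $p$. Every minimizer of $\Phi$ has $O(p)>0$, because $\Phi(0)=-6$ and $\|p\|^2-4\langle p,h_0\rangle\ge-2$.

Now let $q=(q_1,q_2)$ be admissible with $J(q)\le J(0,1)=5$. Then $q_2(0)\ge3-\sqrt5>1/3$. Put $o=o_{q_1}$ and $t=\int(1-|q|^2)$. Since $|q_2|^2\le|o|^2|q|^2$ on the circle, Jensen's inequality gives
$$q_2(0)\le o(0)\sqrt{1-t}\le o(0)(1-t/2).$$
Hence
$$
J(q)-J(q_1,o)=-t+6\big(o(0)-q_2(0)\big)\ge t\,(3o(0)-1)\ge0 .
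$$
If the left side is zero, then $t=0$ and $q_2(0)=o(0)$, so $q_2=o$. The minimizers of $J$ are therefore exactly the inner columns $(p,o_p)$ for which $p$ minimizes $\Phi$ on $\mathcal S_N$.

*Step 2: the unrestricted minimizer.* Let $p^*$ minimize $\Phi$ on $\mathcal S$. Since $\Phi-\|\cdot\|^2$ is convex,
$$
\|p-p^*\|^2\le\Phi(p)-\Phi(p^*)\qquad(p\in\mathcal S). \tag{10}
$$
Put $x=|p^*|^2$ on the circle and $c=3O(p^*)>0$. For a bounded, real, even function $\phi$ of the angle, multiply $p^*$ by the outer function with squared modulus $1/(x+(1-x)e^{-t\phi})$ and positive value at $0$. The product lies in $\mathcal S$ for all real $t$. At $t=0$, the logarithmic derivatives of $x$ and $1-x$ are $(1-x)\phi$ and $-x\phi$.

The term $\langle p,h_0\rangle$ involves only two Taylor coefficients. Stationarity thus reads
$$
\int\big[x(1-x)+cx-(1-x)\rho\big]\phi=0,\qquad 
\rho(z)=p^*(0)+(p^*)'(0)+p^*(0)(z+z^{-1}).
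$$
As $x$ is even and $x<1$ almost everywhere, we obtain
$$
R(x):=x+\frac{cx}{1-x}=\rho\quad\text{a.e. on the circle.} \tag{11}
$$
In particular $\|p^*\|_\infty<1$.

We claim that $p^*(0)\ne0$. Otherwise $\rho$ is constant, and so is $x$. Stationarity under additive perturbations then gives $(1+c/(1-x))\,p^*=2h_0$, which contradicts $p^*(0)=0$.

Next we show:
$$
\text{there is no nonzero }\beta\in H^\infty\text{ with }\beta\,\overline{p^*}\in H^\infty. \tag{12}
$$
If there were, $x$ would be the boundary value of a quotient of bounded analytic functions. By boundary uniqueness, (11) would hold meromorphically in the disc.

The map $R$ has degree two and has a critical point at $x_0=1+j\sqrt c$. Its critical value $(1+j\sqrt c)^2$ is nonreal, and $x_0$ is the only preimage of this value. Since $p^*(0)\ne0$, the function $\rho$ takes this value at some $z_0$ with $0<|z_0|<1$, and $\rho'(z_0)\ne0$. But then $x(z_0)=x_0$, and $\rho'(z_0)=R'(x_0)x'(z_0)=0$. This contradiction proves (12). In particular $p^*$ is not rational.

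*Step 3: exact degree and compactness.* Let $p_N$ minimize $\Phi$ on $\mathcal S_N$. Suppose $|p_N|=1$ somewhere on the circle. Then $\int|p_N|^2/(1-|p_N|^2)=\infty$, so $t\mapsto\Phi((1-t)p_N)$ has right derivative $-\infty$ at $0$. This is impossible, and therefore $\|p_N\|_\infty<1$.

Suppose $\deg p_N<N$. Then $p_N+t/(1-\alpha z)\in\mathcal S_N$ for each $\alpha\in(-1,1)$ and small $|t|$. The derivative of $\Phi$ at $p_N$ is represented by a function in $H^2$ with real coefficients. This function vanishes at every such $\alpha$, hence identically. By convexity $p_N=p^*$, contradicting Step 2. This proves i.

A sequence of minimizers in $\mathcal S_N$ has a subsequence converging locally uniformly to a minimizer. By i, the degree does not drop. So the normalized numerators and denominators converge, and no pole reaches the circle. The factors $o_p$ converge as well, since the limit has modulus below one. This proves ii.

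*Step 4: damping.* The Fejér means of $p^*$ are bounded by $\|p^*\|_\infty<1$ and converge in $L^2$. Hence $\Phi(p_N)\to\Phi(p^*)$, and (10) gives $p_N\to p^*$ in $L^2$.

Write the denominator of $p_N$ as $\prod_{i=1}^N(1-\alpha_iz)$. The damping sum of its poles is $\sum_i(1-|\alpha_i|^2)$. The Blaschke product $\beta_N=\prod_i(z-\bar\alpha_i)/(1-\alpha_iz)$ satisfies $\beta_N\overline{p_N}\in H^\infty$.

Suppose the damping sums are bounded along a subsequence. Then boundedly many $\alpha_i$ have modulus at most $1/2$, and the product of the moduli of the others is bounded away from zero. A further subsequence of $\beta_N$ therefore converges weak-* to a nonzero $\beta\in H^\infty$. Passing to the limit gives $\beta\,\overline{p^*}\in H^\infty$, contrary to (12). This proves iii. ■

### D. Main result

*Theorem 2:* Let $\Theta>1$ and $\gamma=1$. For Plants A and B and every $n_K\ge1$, program (2) has a minimal local minimizer $\hat K$ with
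$$
f(\hat K)>\Theta f(K_0),
$$
where $K_0$ is strictly feasible and of order one. The constraint is active at every frequency, and $D(\hat K)\to\infty$ as $n_K\to\infty$. In addition:

i. For Plant A, these minimizers form a compact set $\Sigma$ modulo similarity. Every feasible controller of order $n_K$ that is near $\Sigma$ and not in it has strictly larger cost.

ii. For Plant B, all closed-loop eigenvalues can be taken in $\{-1,-\delta\}$.

*Proof:* Take $\hat K=\operatorname{diag}(\hat q,1)$. For Plant B, choose $\hat q=((1-s)/(1+s))^{n_K}$. Since $\varepsilon=0$, inequality (9) gives local minimality.

For Plant A, let $\hat q$ range over the minimizers in Proposition 2 with $N=n_K$. The block $q$ of any feasible controller of order $n_K$ is admissible there, so $J(q)\ge J(\hat q)$. Again (9) gives local minimality. Equal cost forces $q'=0$, $r'=0$, $r=1$ and $J(q)=J(\hat q)$. Together with Proposition 2, this gives i and the claim about $D$.

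In both cases $\hat K^*\hat K=I$ on the imaginary axis, and $f(\hat K)\ge\|G\|^2>\Theta f(K_0)$ by (7). ■

Plant B shows that Corollaries 1 and 2 already fail for $n_u=n_y=2$. Unused channels extend this to all $n_u,n_y\ge2$. However, its H₂ cost ignores one sensor, and its minimizers are not isolated. Plant A has neither degeneracy.

The algorithm of [1] assumes finitely many peak frequencies. Over any finite range of orders, that assumption does not remove the bad minimizers.

*Corollary 3:* Fix $\Theta>1$ and $\bar n\ge1$. Among plants with $n_x=6$, $n_u=3$, $n_y=2$ and $D_{y2}=0$, there is a nonempty open set with the following property for $\gamma=1$. The controller $K_0$ is strictly feasible, and at every order $1\le n_K\le\bar n$ there is a minimal local minimizer with finitely many peak frequencies and cost above $\Theta f(K_0)$.

*Proof:* Fix $n_K$ and work in the manifold of minimal controllers modulo similarity. For Plant A, choose a compact neighborhood $\mathcal N$ of $\Sigma$ on which controllers are stabilizing, statement i applies, and $f>\Theta f(K_0)$. By compactness, feasible points of $\partial\mathcal N$ cost more than $f(\hat K)+2\tau_0$ for some $\tau_0>0$. For small $t>0$, the transfer matrix $(1-t)\hat K$ is strictly feasible, lies inside $\mathcal N$, and costs less than $f(\hat K)+\tau_0$.

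Consequently, after any sufficiently small continuous perturbation of $f$ and $g$ on $\mathcal N$, the constrained minimum over $\mathcal N$ is attained in its interior. The strict inequalities involving $K_0$ also persist.

Choose $\xi>0$ larger than the moduli of all controller poles in these $\bar n$ neighborhoods. Append the signal $\tau w_\infty/(s+\xi)$ to $z_\infty$. This adds two states, and for small $\tau>0$ it is a perturbation of the kind just considered. For $K\in\mathcal N$, the function
$$
\det\Big[\Big(g(K)-\frac{\tau^2}{\xi^2-s^2}\Big)I-K(-s)^TK(s)\Big]
$$
has a double pole at $-\xi$. It is not identically zero, so there are finitely many peaks. By compactness of $\mathcal N$, all these properties survive small changes of the plant matrices that keep $D_{y2}=0$. ■

## V. Some practical aspects

### A. Using the guarantee

The bound (4) requires only closed-loop eigenvalues. Suppose every factor in (4) is at most $\varrho$. Then
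$$
\eta\le\big(1+\varrho^{\lfloor\nu/\nu_0\rfloor}\big)^{\nu_0}-1 .
$$
For example, real poles in $[-4,-1]$ give $\varrho=3/5$. With $\nu=40$ and $\nu_0=4$ we get $\kappa<1.06$, for every plant with one sensor or one actuator.

For other plants, the guarantee can be recovered by a change of variables. Write the Youla parameter as $Q=k/d$, with a polynomial matrix $k$ and a *scalar* monic Hurwitz denominator $d$ of degree $N$. Both channels are affine in $Q$, so (3) holds with $\chi=d$. The proof of Theorem 1 then applies to critical points in the coefficients of $(k,d)$. The resulting controller has order at most $n_x+N\min(n_u,n_y)$.

### B. Fast padding modes

Even in a single loop, the number of controllable states cannot replace the damping sum.

*Proposition 3:* Keep only the second measurement and the last control of Plant B, so that $f(K)=\|K-1-G\|^2$ and $g(K)=\|K\|_\infty^2$. At every order $N\ge1$, the transfer function $K=1$ has a controllable, unobservable realization that is a local minimizer of (2). Its cost exceeds $\Theta f(K_0)$.

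*Proof:* Take $C_K=0$, $D_K=1$, and a controllable pair $(A_K,B_K)$ with real eigenvalues $\lambda_i<-1$. Put $\alpha_i=(1+\lambda_i)/(1-\lambda_i)\in(-1,0)$ and $D_0=\sum_i(1-\alpha_i^2)$.

Let $\mathcal H$ be the real span of $1$ and the entries of $(sI-A_K)^{-1}B_K$. In the variable $z$, its Takenaka–Malmquist orthonormal basis consists of $1$ and of functions with squared moduli $(1-\alpha_i^2)/|1-\alpha_iz|^2$ on the circle. Write $M\in\mathcal H$ as $m_0+M'$ with $M'\perp1$. Since $|1-\alpha_iz|\ge|1+z|/2$,
$$
|M'(z)|^2\le 4D_0\,\|M'\|^2/|1+z|^2 .
$$
As $D_0\to0$, the mass of $|M'|^2$ concentrates at $z=-1$, that is, at $\omega=\infty$. Hence
$$
\int\ell|M|^2=G(1)\,m_0^2+\ell(\infty)\|M'\|^2+o(1)\|M\|^2 .
$$
By (8), this form is positive definite when the modes are fast enough. It remains so for nearby $(A_K,B_K)$.

For a nearby feasible $K$, the bounded real lemma writes $1-|K|^2$ as a sum of terms $|M|^2$ with $M$ in the corresponding space $\mathcal H$. Lemma 3 gives $f(K)\ge\|G\|^2$, and (7) completes the proof. ■

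## VI. Conclusion

No controller order eliminates arbitrarily bad local minima of the exact mixed H₂/H∞ program, even for one fixed plant and minimal controllers. With one sensor or one actuator, minimal critical points of a strictly feasible problem approach the global optimum whenever their damping sums diverge.

Three questions are not settled here:

- In the one-sensor case, does minimality alone force the damping sums of critical points to diverge with the order?
- Can the properties of Plant A be obtained with $n_u=n_y=2$?
- Can one fixed plant have bad minimal local minimizers with finitely many peaks at all orders?
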